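# Markovian bandits with a known number of non-observable states: the optimal regret is attainable but not computable

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies regret minimization in restless Markovian bandits with non-observable states, when the learner is told only how many states each arm has. Hira, Boone, Ayesta and Verloop (2026) left this case open. We settle it for weakly communicating self-degrading bandits with a unique optimal arm and finitely many reward values. Decision epochs may be constrained, and no positivity, identifiability or filter stability is assumed.

We determine the optimal coefficient $\mathcal C(M)$ of $\log T$ in the regret, and give one learner that attains it on every such instance. We show that $\mathcal C(M)$ is finite exactly when every suboptimal arm needs all of its states, and that logarithmic regret can require frequent switching. Lastly, we prove that no algorithm approximates $\mathcal C(M)$ within any constant factor, even for two arms. The optimal constant is thus uncomputable, although a computable learner attains it.

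## 1 Introduction

In a Markovian bandit, each arm is a Markov chain that follows one kernel when it is pulled and another when it is idle. Hira et al. (2026) study the case where only rewards are seen, and where the learner may change arms only after certain rewards. They introduce *self-degrading* bandits, in which idle arms do not improve, so that pulling the best arm forever is optimal up to a constant. They prove that rarely switching learners have regret $\omega(\log T)$ without prior knowledge, and that a known bound on the bias restores $O(\log T)$.

Their lower bound hides a rewarding state behind a rare transition, so it needs a spare state. They ask what happens when the state spaces are known.

This knowledge changes the purpose of exploration. To dismiss an arm, the learner must show that all its states are accounted for. Some states appear only after the arm has been idle, so the learner has to design on/off experiments. These experiments damage the optimal arm, and the hidden system cannot be reset between them.

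### 1.1 Related work

**Optimal regret constants.** These are known for independent rewards (Lai and Robbins, 1985; Burnetas and Katehakis, 1996), parametric rested arms (Anantharam et al., 1987) and uniformly recurrent controlled chains (Graves and Lai, 1997). Boone and Maillard (2025) give the lower bound for communicating Markov decision processes. States are observed in all these works. Dong and Ma (2022) allow general observations, with finitely many decisions and independent rounds. We borrow their principle of testing before committing.

**Restless bandits.**

- *Observed states.* Tekin and Liu (2012), Liu et al. (2013) and Gafni and Cohen (2019) obtain logarithmic regret against the best arm from known bounds on the chains, without matching constants. Karthik et al. (2023) solve best-arm identification for a one-parameter family under a cap on idle times.
- *Non-observable states.* The closest work is Hira et al. (2026), whose model and absorbing-state construction we use. Our criterion for logarithmic regret is related to order estimation in hidden Markov models (Gassiat and Boucheron, 2003).

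**Tools.** Our tests are products of e-values (Grünwald et al., 2024). They are built from random restarts (Even-Dar et al., 2005), a counting argument of Pliss (1972), the merging theorem of Blackwell and Dubins (1962), and exponential weights (Freund and Schapire, 1997).

### 1.2 Contributions and outline of the paper

Section 2 describes the problem. Section 3 gives the regret lower bound (Theorem 2) and a learner that matches it (Theorem 4). The main step is Proposition 3, which turns any cheap way of exploring into a finite experiment that can be repeated without resets. Section 4 determines when the regret is logarithmic (Theorem 5). Section 5 shows that the optimal constant cannot be computed (Theorem 6).

## 2 Learning Markovian bandits with a known number of states

### 2.1 Non-observable arms and decision epochs

Rewards lie in a known finite set $\mathcal Y\subset[0,1]$ that contains $1$. An *arm* is a triple $\theta=(P^0,P^1,q)$ on a finite state space. At time $t$ the pulled arm $A_t$, in state $s$, emits $R_t\sim q(\cdot\mid s)$ and independently moves by $P^1$. The other arms move independently by their kernels $P^0$.

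The learner sees only the history of pulls and rewards. It may change arms only after a reward in a known nonempty set $\mathcal U\subseteq\mathcal Y$.

An arm is *proper* if $P^1$ is unichain and one of its recurrent states can emit a reward in $\mathcal U$. The learner knows integers $S_a$. The class $\mathcal M$ consists of all bandits in which arm $a$ is proper and has $S_a$ states, with arbitrary initial states. Smaller arms are included by adding unreachable states.

We treat the constraint as part of the system. The *joint state* consists of the states of the arms and a *lock*, which names the last arm pulled if its reward was not in $\mathcal U$. A policy *proposes* an arm at each step, and the lock overrides the proposal. *Random play* makes independent uniform proposals. To *play* an arm $n$ times is to propose it until it has been pulled $n$ times.

Seen from one arm, a history is a *word* $w$ made of rewards and idle symbols. We write $p^s_\theta(w)$ for the probability of the rewards in $w$ when $\theta$ starts in state $s$ and follows the schedule of $w$.

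### 2.2 Regret, consistency and self-degrading instances

Let $r_a$ be the mean reward function of arm $a$. Its gain $g_a$ and bias $b_a$ satisfy the Poisson equation $g_a+b_a=r_a+P^1_ab_a$. Put $g_*=\max_ag_a$ and $\Delta_a=g_*-g_a$.

The regret $\mathrm{Reg}(T)$ is the expected shortfall against the best policy that never changes arms. The *loss* of a time interval is the sum of $g_*-R_t$ over it. We use two standard consequences of the Poisson equation and Azuma's inequality (see Hira et al., 2026). For each $M\in\mathcal M$ there is a constant $C$ such that:

- **(F1)** $\mathrm{Reg}(T)$ is within $C$ of the expected loss up to time $T$.
- **(F2)** Given any past, the lock is released in expected time at most $C$. Moreover, $n$ consecutive pulls of arm $a$ have expected loss within $C$ of $n\Delta_a$, and their average deviates from $g_a$ by more than $x$ with probability at most $Ce^{-nx^2/C}$.

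A learner is *consistent* if, on every $M\in\mathcal M$, its expected number of suboptimal pulls is $o(T^\epsilon)$ for all $\epsilon>0$. Hira et al. impose this condition on the regret instead. We count pulls because, outside self-degrading instances, negative regret on one event can mask linear regret on another. Our learner is consistent in both senses.

**Definition 1 (Regular instances).** An instance $M\in\mathcal M$ is *regular* if:

1. It is *self-degrading*: given any history, an idle step does not increase the conditional expectation of an arm's bias.
2. It is *weakly communicating*: random play has a closed irreducible class $\mathcal X$ of joint states, and the expected time spent outside $\mathcal X$ is bounded over all policies.
3. It has a unique optimal arm $*$, and $g_*<1$.

Condition 2 excludes irreversible decisions. It holds for the Gilbert–Elliott channels of Hira et al., and for irreducible rested arms without constraints.

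**Lemma 1 (Loss in self-degrading instances).** *Let $M$ be self-degrading, and let $B_0$ be the sum of the spans of its biases. For integrable stopping times $\sigma\le\tau$ of the history $(H_t)$,*
$$\mathbf E\Big[\sum_{\sigma<t\le\tau}(g_*-R_t)\,\Big|\,H_\sigma\Big]\ \ge\ \mathbf E\Big[\sum_{\sigma<t\le\tau}\Delta_{A_t}\,\Big|\,H_\sigma\Big]-B_0 .$$

*Proof.* We follow Hira et al. (2026, Proposition 3). Let $\Psi_t$ be the sum over arms of the conditional expectation of the bias after $t$ steps. By the Poisson equation, the conditional mean of $g_*-R_t$ is $\Delta_{A_t}$ plus the expected change in the term of the pulled arm. The other terms do not increase in expectation. So this mean is at least $\Delta_{A_t}$ plus the conditional mean of $\Psi_t-\Psi_{t-1}$. Sum over $t$. ∎

## 3 The optimal regret constant

### 3.1 A regret lower bound

Let $\mathrm{Alt}(M)\subset\mathcal M$ be the set of instances obtained by replacing one suboptimal arm with an arm of gain larger than $g_*$. Let $\mathrm{KL}^\pi_T(M')$ be the relative entropy of the $T$-step history of policy $\pi$ under $M$ with respect to $M'$. Define
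$$\mathcal C(M):=\liminf_{L\to\infty}\frac1L\,\inf_{\pi,T}\Big\{\mathrm{Reg}(T;M,\pi)\ :\ \mathrm{KL}^\pi_T(M')\ge L\ \text{ for all }M'\in\mathrm{Alt}(M)\Big\},$$
with $\inf\emptyset=\infty$. This is the least regret per unit of evidence, for a policy that knows $M$.

**Theorem 2 (Lower bound).** *For every consistent learner and every regular $M$,*
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\ge\mathcal C(M).$$

The usual change of measure gives this much evidence only for each alternative separately. Uniformity will come from the next subsection.

### 3.2 Certificates

A *routine* is a policy that stops within a bounded number of steps. It uses only what it has seen since it started, and a seed drawn uniformly from a finite set.

Let $\mathcal K_a(\gamma)$ be the compact set of arms with $S_a$ states, proper or not, for which $P^1$ has an invariant law of mean reward at least $\gamma$.

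**Definition 2 (Certificates).** A *certificate* consists of a leader arm $\ell$, a rational threshold $\gamma$, a rational price $c>0$, a routine, and a score $Z$. The score is a function of the routine's outcome, and $e^Z$ is a positive rational.

- It is *valid* if $\mathbf E\,e^Z\le1$ from every joint state of every bandit, of the given sizes, in which some arm $a\ne\ell$ lies in $\mathcal K_a(\gamma)$.
- It is *good for $M$* if it is valid, $\ell=*$, $\gamma<g_*$, and, when it is executed in $M$ after any possible history $h$,
$$\mathbf E[Z\mid h]\ge2,\qquad \mathbf E[cZ-W\mid h]\ge2,$$
where $W$ is the loss during the routine.

**Proposition 3 (Existence of good certificates).** *Let $M$ be regular and $0<c_0<\infty$. Suppose that policies $\pi_n$, horizons $T_n$ and numbers $L_n\to\infty$ satisfy*
$$\mathrm{Reg}(T_n;M,\pi_n)\le c_0L_n,\qquad \liminf_n\frac{\mathrm{KL}^{\pi_n}_{T_n}(M')}{L_n}\ge1\quad\text{for each }M'\in\mathrm{Alt}(M).$$
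*Then every rational $c>c_0$ is the price of a certificate that is good for $M$.*

The proof is in Appendix A. The difficulty is that $\pi_n$ may rely on the initial state for its whole duration, and that state cannot be restored. We extract a piece of $\pi_n$ that earns a large profit from some hidden state. We then reach that state by luck, and give up quickly when the attempt fails.

*Proof of Theorem 2.* Suppose that $\mathrm{Reg}(T_n)\le c_0\log T_n$ along a sequence $T_n\to\infty$. Let $M'\in\mathrm{Alt}(M)$ modify arm $a$. By consistency, the event that $a$ is pulled fewer than $T/2$ times has probability $1-o(1)$ under $M$, and at most $T^{-1+o(1)}$ under $M'$. Hence $\mathrm{KL}_T(M')\ge(1-o(1))\log T$, and Proposition 3 gives a good certificate of any rational price $c>c_0$.

Execute it $n$ times, then propose $*$ up to a fixed horizon. Let $L\ge2n$ be the expected total score. The regret is at most $cL+O(1)$. For every $M'\in\mathrm{Alt}(M)$, validity and the Donsker–Varadhan inequality give
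$$\mathrm{KL}(M')\ \ge\ \mathbf E_M\textstyle\sum Z-\log\mathbf E_{M'}e^{\sum Z}\ \ge\ L.$$
Thus $\mathcal C(M)\le c$. ∎

### 3.3 An algorithm matching the lower bound: CERTIFY

There are countably many certificates, so we may fix a list of the valid ones. The learner never estimates $M$. It tries the cheapest certificates first, and drops those that do not deliver evidence at their stated price.

**Algorithm 1 (CERTIFY).** In round $i=1,2,\dots$:

1. Play every arm $\lceil\sqrt i\rceil$ times. Let $\ell$ have the best average.
2. Play $\ell$ another $i^3$ times. Let $\hat g$ be the average of these rewards.
3. Among the first $\lfloor\log i\rfloor$ certificates, keep those with leader $\ell$, threshold at most $\hat g$, and duration, price and $|Z|$ at most $\log i$. Take them in order of increasing price. Execute the current one repeatedly, and drop it once its executions in this round satisfy
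$$\textstyle\sum(Z-1)<-\sqrt i\qquad\text{or}\qquad\sum(cZ-\widetilde W)<-\sqrt i .$$
Here $\widetilde W$ is the sum of $\hat g-R_t$ over an execution. Stop when no certificate is left, or when the total score of the round reaches $i+1$. In the latter case the round *certifies* $\ell$.
4. If all rounds $j$ with $\sqrt i<j\le i$ certified $\ell$, select $\ell$. Otherwise play every arm $i^3$ times and select the best average. Play the selected arm $n_i=\lceil e^{i^2/2-i}\rceil$ times.

When $\mathcal Y\subset\mathbb Q$, the learner is computable. Validity is then a first-order statement about real numbers, so it is decidable (Tarski, 1951). The tests in step 3 compare logarithms of rationals with algebraic numbers, and are decidable too.

**Theorem 4 (Upper bound).** *On every $M\in\mathcal M$, the expected number of suboptimal pulls and the regret of CERTIFY are $O(\log^2T)$. On every regular $M$,*
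$$\lim_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}=\mathcal C(M).$$

The proof is in Appendix B.

## 4 When is the regret logarithmic?

Let $\rho$ be the invariant law of random play on $\mathcal X$. Let $\mathbf Q$ be the law of the history under random play started from $\rho$.

**Definition 3 (Saturated arms).** A *replica* of arm $a$ is an arm with $S_a$ states, proper or not, together with an invariant law of random play in the bandit where it replaces $a$, under which the history has law $\mathbf Q$. Arm $a$ is *saturated* if every replica is pulled from each of its $S_a$ states with positive probability.

When decision epochs are unconstrained, this says that no arm with fewer states reproduces $\mathbf Q$.

**Theorem 5 (Logarithmic regret).** *For regular $M$, the constant $\mathcal C(M)$ is finite if and only if every suboptimal arm is saturated.*

The proof is in Appendix C. In particular, overstating the size of one suboptimal arm by a single state makes logarithmic regret impossible.

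**Example (Frequent switching can be necessary).** Let $\mathcal U=\mathcal Y=\{0,1\}$, and take the arm in Figure 1 of Hira et al. Its states are $0,\dots,n$, with $n\ge1$, and it starts at $0$. A pull moves it one step up, until it reaches $n$. An idle step returns it to $0$. Its mean reward is $2/3$ in state $n$ and $1/2$ elsewhere. With a second arm of independent rewards of mean $3/4$, this gives a regular instance.

After one idle step and $i+j$ pulls, the next reward is $1$ with probability $\frac12+\frac16\mathbf 1\{i+j\ge n\}$. This matrix, indexed by $0\le i,j\le n$, is nonsingular. It factors through the states used by any replica. So the arm is saturated for $S_a=n+1$, and CERTIFY has regret $O(\log T)$.

Now take an alternative with one state of mean $2/3$, which each pull leaves with probability $\eta\le1/2$ for an absorbing state of reward $1$. If the arm is pulled $N$ times in $V$ visits, then
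$$\mathrm{KL}\le n\,\mathrm{kl}(\tfrac12,\tfrac23)\,\mathbf EV+2\eta\,\mathbf EN.$$
A rarely switching learner has $V\le\eta N+O(1)$ for every $\eta>0$. If it is consistent, it follows that $\mathbf EN=\omega(\log T)$. By Lemma 1 its regret is $\omega(\log T)$.

The determinant used above is a rational function of the parameters of the arm. Hence, without constraints, Lebesgue-almost every arm is saturated.

## 5 The optimal constant cannot be computed

For independent rewards, $\mathcal C(M)$ is the explicit sum of Burnetas and Katehakis (1996). No formula of that kind exists here.

**Theorem 6 (Uncomputability).** *Fix $\Lambda\ge1$. No algorithm can take a regular two-armed instance with rational parameters and $\mathcal C(M)<\infty$, and return a number between $\mathcal C(M)/\Lambda$ and $\Lambda\,\mathcal C(M)$. This holds with six fixed reward values, unconstrained decision epochs, and a suboptimal arm with two states.*

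*Proof sketch (see Appendix D for the complete proof).* The suboptimal arm forces frequent switches, and the damage done by a switch depends on the hidden state of the optimal arm. Waiting on the optimal arm is free, so the learner can wait for any finite pattern of rewards before it leaves. Deciding whether a safe pattern exists is the emptiness problem for probabilistic automata.

## 6 Conclusion

When the numbers of states are known, regular self-degrading bandits have an exact optimal regret constant, and one learner attains it. The constant is finite precisely when no suboptimal arm has a spare state, and it is uncomputable.

Our results are asymptotic, and CERTIFY is not efficient. Some limitation of this kind is unavoidable: by Theorem 6, no computable optimal learner has a computable rate of convergence. We have not treated infinite reward sets, ties between optimal arms, or instances with irreversible decisions.

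## A Proof of Proposition 3: Existence of good certificates

Let $N$ be the number of suboptimal pulls of $\pi_n$ up to time $T_n$. By Lemma 1 and (F1), there is a constant $A$ with $\mathbf EN\le AL_n$ for large $n$. Fix $\alpha>0$ so small that
$$2\beta:=1-c_0/c-5\alpha A>0 .$$

### A.1 Evidence as a sum over blocks

Fix $\eta\in(0,1/4)$ with $(1-2\eta)^{-2}<e^{\alpha}$. For an arm $\theta$ and an invariant law $\mu$ of its kernel $P^1$, define a smoothed arm $\tilde\theta$. It has the same $P^0$, and
$$\tilde P^1(s,\cdot)=(1-\eta-\eta')P^1(s,\cdot)+\eta\mu+\eta'\,\mathrm{Unif},$$
$$\tilde q(\cdot\mid s)=(1-\eta-\eta')q(\cdot\mid s)+\eta\,\mathrm{Dirac}(1)+\eta'\,\mathrm{Unif}.$$

The invariant law of $\tilde P^1$ is within $2\eta'/\eta$ of $\mu$ in $\ell^1$. So if $\mu$ has mean reward at least $\gamma$, the gain of $\tilde\theta$ is at least $(1-\eta-\eta')(\gamma-2\eta'/\eta)+\eta$. Since $g_*<1$, we can fix a rational $\gamma<g_*$ and $\eta'\in(0,\eta]$ for which this exceeds $g_*$.

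Let $\mathcal K$ be the compact set of triples $\nu=(a,\theta,\mu)$ with $a\ne*$, $\theta\in\mathcal K_a(\gamma)$, and $\mu$ invariant with mean reward at least $\gamma$. Replacing arm $a$ with $\tilde\theta$, started in its first state, gives an instance $M^\nu\in\mathrm{Alt}(M)$. Write $\tilde p_\nu$ for the word probabilities of this arm. Write $Q_a$ for those obtained in the same way from the true arm $\theta_a$ and its invariant law.

All entries of $\tilde P^1$ and $\tilde q$ are at least some fixed $\delta>0$. Looking at the first pull in a word gives $p^s_{\tilde\theta}(w)\ge\delta^2p^{s'}_{\tilde\theta}(w)$ for all $s,s'$. Also, $p^s_\theta(w)\le(1-2\eta)^{-2m}p^s_{\tilde\theta}(w)$ if $w$ has at most $m$ pulls.

Fix $m$ with $\delta^{-2}(1-2\eta)^{-2m}\le e^{\alpha m}$. For every state $s$ and every word with at most $m$ pulls,
$$p^s_\theta\le e^{\alpha m}\tilde p_\nu,\qquad p^s_{\theta_a}\le e^{\alpha m}Q_a,\qquad p^s_{\tilde\theta}\ge e^{-\alpha m}\tilde p_\nu .\tag{1}$$

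Cut a finite history into *blocks* after every $m$-th pull of an arm other than $*$. The last block may be incomplete. Let $J$ be the number of blocks. For a block in which arm $a$ has word $w$, put
$$X_\nu:=\log\frac{Q_a(w)}{\tilde p_\nu(w)}-\alpha m .$$
This is continuous in $\nu$. It is uniformly bounded, because both probabilities lie in $[\delta^m,1]$. It has two further properties.

First, consider any bandit whose arm $a$ is $\theta$, and condition on the joint state at the start of a block. By (1), $e^{X_\nu}\le Q_a(w)/p^s_\theta(w)$. This is a likelihood ratio, so its mean is at most $1$. Therefore, for any bounded number of successive blocks,
$$\mathbf E\exp\Big(\sum X_\nu\Big)\le1\quad\text{whenever arm $a$ is }\theta.\tag{2}$$

Second, the other two bounds in (1) show that the log-likelihood ratio of $M$ to $M^\nu$ is at most $\sum(X_\nu+3\alpha m)$. Hence, under $M$ and $\pi_n$,
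$$\mathbf E\sum X_\nu\ \ge\ \mathrm{KL}^{\pi_n}_{T_n}(M^\nu)-3\alpha m\,\mathbf EJ.\tag{3}$$

### A.2 A bounded substitute for the loss

A block may contain arbitrarily long stretches on the optimal arm, so its loss is unbounded.

**Lemma A.1.** *There is a bounded function $\widehat W$ of the observations in a block with the following property. For every policy of bounded duration, started from any joint state of $M$, the total loss $W$ satisfies*
$$\Big|\mathbf E\sum\widehat W-\mathbf EW\Big|\le c\,\alpha m\,\mathbf EJ .$$

*Proof.* Pull the optimal arm forever from state $s$. Let $B^s_j$ be the conditional expectation of its bias after $j$ pulls, given their rewards. Let $\bar B_j$ be the same quantity for a uniform initial state, set to $0$ on impossible words.

The law of the rewards from $s$ is absolutely continuous with respect to their law from the uniform state. The theorem of Blackwell and Dubins (1962) then says that the two conditional laws of the future rewards merge in total variation, almost surely under the first law.

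The bias is a Cesàro limit of expected sums of centered rewards. It is therefore a uniform limit of expectations of bounded functions of the future rewards. Thus $B^s_j-\bar B_j\to0$ almost surely. By bounded convergence, we can fix $k$ such that
$$\mathbf E^s\sup_{j\ge k}|B^s_j-\bar B_j|\le c\alpha/2\quad\text{for all }s.$$

Define $\widehat W$ as the loss of the block, with one change. In each maximal stretch of $\tau>k$ pulls of the optimal arm, replace the loss of the pulls after the $k$-th by $\bar B_\tau-\bar B_k$, computed from the rewards of that stretch. A block has at most $m$ stretches, so $\widehat W$ is bounded.

Condition on the past, the seed and the state $s$ at the start of a stretch. Its length $\tau$ is then a bounded stopping time of its rewards. By the Poisson equation, the replaced loss has mean $\mathbf E[(B^s_\tau-B^s_k)\mathbf 1\{\tau>k\}]$. The error is therefore at most $c\alpha$ per stretch. ∎

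### A.3 A routine against one mixture of alternatives

A *cycle* is a routine made of an unscored prefix followed by a sequence of blocks.

**Lemma A.2.** *For every probability measure $\lambda$ on $\mathcal K$ there is a cycle such that, from every reachable joint state of $M$,*
$$\mathbf E\Big[\int\sum X_\nu\,d\lambda(\nu)-\frac Wc\Big]>3 .\tag{4}$$

*Proof.* Give each block the payoff
$$Y=\int X_\nu\,d\lambda(\nu)-\widehat W/c-\alpha m,$$
and let $B$ bound $|Y|$. Under $\pi_n$ we have $m\,\mathbf EJ\le AL_n+m$. By (3), Lemma A.1, (F1) and Fatou's lemma, for large $n$,
$$\mathbf E\sum Y\ \ge\ \int\mathrm{KL}^{\pi_n}_{T_n}(M^\nu)\,d\lambda(\nu)-\frac{\mathbf EW}{c}-5\alpha m\,\mathbf EJ\ \ge\ \beta L_n .$$

**Finding a profitable piece.** Fix $H>0$, and let $\Sigma_j$ be the sum of the first $j$ payoffs. Call $j<J$ *favorable* if $\Sigma_k\ge\Sigma_j$ for all $k\ge j$, and $\Sigma_J\ge\Sigma_j+H$.

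The sequence $u_j=\min_{k\ge j}\Sigma_k$ is nondecreasing, with $u_0\le0$ and $u_J=\Sigma_J$. It increases from $j$ to $j+1$ only when $u_j=\Sigma_j$, and then by at most $B$. Every level in $[0,\Sigma_J-H]$ is crossed by such an increase, at a favorable index. So at least $(\Sigma_J-H)/B$ indices are favorable. This is Pliss's argument.

For large $n$, the expected number of favorable indices is thus at least $(\beta L_n-H)/B$, while $\mathbf EJ\le(A+1)L_n$. The expected number of blocks that start outside $\mathcal X$ is bounded. Hence, for some $n$, there is a block start whose index is favorable with conditional probability at least
$$p:=\frac{\beta}{2B(A+1)},$$
given its history, the seed, and its joint state $x\in\mathcal X$. Note that $p$ does not depend on $H$. Let $\pi'$ be the deterministic finite-horizon continuation of $\pi_n$ from there, extended arbitrarily to unforeseen histories.

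**Building the cycle.** Let $d$ be the number of joint states. The prefix is random play for a uniformly random number of steps in $\{0,\dots,d-1\}$. From any reachable state it ends in $x$ with probability at least some $\kappa>0$, which depends only on $M$.

After the prefix, follow $\pi'$. Stop when the sum of the payoffs is negative, when it is at least $H$, or when $\pi'$ ends. The final sum is always at least $-B$, and it is at least $H$ with probability at least $\kappa p$. By Lemma A.1, the left side of (4) is at least $\kappa pH-B-d/c$. This exceeds $3$ for large $H$. ∎

### A.4 A routine against all alternatives

A fixed cycle has finitely many outcomes, and on each of them $\sum X_\nu$ is continuous in $\nu$. So the set of $\lambda$ for which it satisfies (4) is weakly open. By compactness, finitely many cycles suffice for all $\lambda$.

Choose a finite set $F\subset\mathcal K$ such that every $\nu\in\mathcal K$ has a $\nu'\in F$ with $|\sum X_\nu-\sum X_{\nu'}|\le1$ on every outcome of these cycles.

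Now execute $n$ cycles in a row. Let $f_t(\nu)$ be the value of $\sum X_\nu-W/c$ on the $t$-th cycle. These values are bounded. Exponential weights (Freund and Schapire, 1997) produce measures $\lambda_t$ on $F$, each determined by $f_1,\dots,f_{t-1}$, such that on every path
$$\sum_{t\le n}\int f_t\,d\lambda_t\ \le\ \min_{\nu\in F}\sum_{t\le n}f_t(\nu)+O(\sqrt n).$$
As the $t$-th cycle, use one that satisfies (4) for $\lambda_t$. The resulting policy is a routine.

Let $Z$ be the minimum over $\nu\in\mathcal K$ of the sum of $X_\nu$ over all blocks of this routine, lowered by at most $1$ so that $e^Z$ is rational. By (2), this defines a valid certificate with leader $*$ and threshold $\gamma$.

From every reachable state of $M$, and hence after every history,
$$\mathbf E[Z-W/c]\ \ge\ 3n-n-O(\sqrt n).$$
Lemma 1 gives $\mathbf E[W\mid h]\ge-B_0$. So both inequalities of Definition 2 hold for large $n$. ∎

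## B Proof of Theorem 4: Regret upper bound

Constants in this section may depend on $M$.

**Length of step 3.** A certificate is dropped as soon as one of its two sums falls below $-\sqrt i$. So every certificate used in round $i$ ends the round with
$$\textstyle\sum(Z-1)\ge-O(\sqrt i),\qquad\sum(cZ-\widetilde W)\ge-O(\sqrt i).\tag{5}$$
At most $\log i$ certificates are used, and the total score is at most $i+1+\log i$. Hence step 3 makes $O(i)$ executions and lasts $O(i\log i)$ steps.

**Consistency.** Let $M\in\mathcal M$, and suppose that $\ell$ is suboptimal. By (F2), $\hat g\le g_*$ except with probability $Ce^{-i^3/C}$. When $\hat g\le g_*$, every certificate kept has threshold at most $g_*$. By validity, the exponential of the total score is then a supermartingale. By Ville's inequality, it reaches $e^{i+1}$ with probability at most $e^{-i-1}$.

So for large $i$, given any past, round $i$ certifies a suboptimal arm with probability at most $e^{-i}$. Step 4 therefore selects a suboptimal arm with probability at most
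$$\prod_{\sqrt i<j\le i}e^{-j}+Ce^{-i^3/C}\ \le\ e^{-i^2/2+\sqrt i/2}+Ce^{-i^3/C}\ =\ o(1/n_i).$$

Round $i$ thus makes $O(i^3)$ suboptimal pulls in expectation. Let $I$ be the first index with $n_I\ge T$, so that $I^2/2\sim\log T$. Up to time $T$ there are $O(I^4)=O(\log^2T)$ suboptimal pulls in expectation, and $O(I^2\log I)$ switches. By the Poisson equation each switch adds $O(1)$ to the regret. This proves the first claim.

**Optimality.** Let $M$ be regular. By Theorem 2 we may assume $\mathcal C(M)<\infty$. Take a rational $c>\mathcal C(M)$. By the definition of $\mathcal C(M)$ and Proposition 3, there is a good certificate of price $c$.

With probability at least $1-Ce^{-\sqrt i/C}$, we have $\ell=*$ and $|\hat g-g_*|\le i^{-1/2}$. For large $i$ the good certificate is then kept. Its two sums have bounded increments with conditional mean at least $1$. For such a sum $\Sigma$, the process $e^{-\xi\Sigma}$ is a supermartingale for a small fixed $\xi>0$. So the good certificate is dropped with probability at most $2e^{-\xi\sqrt i}$.

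Outside these events, the round certifies $*$ and uses only prices at most $c$. By (5), the sum of $\widetilde W$ over step 3 is then at most $ci+O(\sqrt i\log i)$. The true loss differs from that sum by at most $i^{-1/2}\cdot O(i\log i)$.

All the failure probabilities above decay faster than any power of $i$. So does the probability that step 4 needs its extra pulls. By (F2), the expected loss of round $i$ is at most $ci+o(i)$.

By Lemma 1, the expected loss between time $T$ and the end of round $I$ is at least $-B_0$. Therefore
$$\mathrm{Reg}(T)\le\sum_{i\le I}\big(ci+o(i)\big)+O(1)=(c+o(1))\log T.$$
Let $c\downarrow\mathcal C(M)$ and apply Theorem 2. ∎

## C Proof of Theorem 5: Logarithmic regret

After the first step, the lock is a function of the history. So two systems with the same law of histories under random play also agree under every policy whose first proposal is uniform.

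**A spare state gives $\mathcal C(M)=\infty$.** Suppose that a replica of a suboptimal arm, with invariant joint law $\rho'$, is never pulled from state $s_0$. This remains true under every policy started from $\rho'$, because random play gives positive probability to every finite sequence of proposals.

Modify the replica as follows. Each pull leads to $s_0$ with probability $\eta$, and otherwise moves as before. State $s_0$ is absorbing under pulls. It emits $1$ with probability $1-\eta$, and a reward in $\mathcal U$ otherwise. The new arm is proper, and its gain exceeds $g_*$ for small $\eta$.

Take any policy whose first proposal is uniform. Every history of length at most $k$ has probability under the new system, started from $\rho'$, at least $(1-\eta)^k$ times its probability under $M$ started from $\rho$.

If $\mathcal C(M)<\infty$, there is a good certificate. Execute it after one step of random play. Validity gives $(1-\eta)^k\,\mathbf E_\rho e^Z\le1$ for a fixed $k$. Letting $\eta\to0$ gives $\mathbf E_\rho Z\le0$. But $\rho$ is the Cesàro limit of the laws of the joint state under random play, so Definition 2 gives $\mathbf E_\rho Z\ge2$. This is a contradiction.

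**Saturation gives $\mathcal C(M)<\infty$.** Replace a suboptimal arm $a$ with $\theta\in\mathcal K_a(g_*)$. Let $\Gamma_\theta$ be the joint kernel under random play, and let $\mathbf P^k_{\theta,\rho'}$ be the law of the first $k$ steps from a joint law $\rho'$. We claim that there are $k$ and $\epsilon>0$ with
$$\|\rho'\Gamma_\theta-\rho'\|_1+\|\mathbf P^k_{\theta,\rho'}-\mathbf Q^k\|_1\ge\epsilon\qquad\text{for all }a,\theta,\rho'.\tag{6}$$

The left side is continuous on a compact set and nondecreasing in $k$. If the claim fails, it vanishes for all $k$ at some point $(a,\theta,\rho')$, which is then a replica. Its kernel $P^1$ has a recurrent class of mean reward at least $g_*$. By saturation, the first step pulls $a$ from this class with positive probability. Propose $a$ forever afterwards. With positive probability, the average reward tends to a limit of at least $g_*$. In $M$ it tends to $g_a<g_*$ almost surely. This contradiction proves (6).

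Now use random play for $T$ steps. Let $E$ be the event that the empirical law of the windows of $k$ steps is within $\epsilon/3$ of $\mathbf Q^k$. By the ergodic theorem, $\mathbf P_M(E)\to1$.

Take $M'\in\mathrm{Alt}(M)$ with modified arm $\theta$, and let $\hat\rho$ be the empirical law of the joint states. Apply Azuma's inequality along each residue class modulo $k$. Except with probability $Ce^{-T/C}$, we have $\|\hat\rho\Gamma_\theta-\hat\rho\|_1\le\epsilon/4$, and the empirical law of the windows is within $\epsilon/4$ of $\mathbf P^k_{\theta,\hat\rho}$. Here $C$ does not depend on $M'$.

By (6), $\mathbf P_{M'}(E)\le Ce^{-T/C}$. Thus $\mathrm{KL}_T(M')\ge T/(2C)$ for large $T$, uniformly in $M'$. The regret is at most $T$, so $\mathcal C(M)\le2C$. ∎

## D Proof of Theorem 6: Uncomputability

We use the following theorem (Condon and Lipton, 1989; Madani et al., 2003). Fix $\epsilon\in(0,1/2)$. A probabilistic finite automaton with rational transitions is promised either to accept some word with probability at least $1-\epsilon$, or to accept every word with probability at most $\epsilon$. It is undecidable which case holds.

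By encoding letters in binary, we may take the alphabet to be $\{\mathtt x,\mathtt y\}$ and the initial state $z_0$ to be rejecting. Fix an integer $D\ge3$ and put $\epsilon=1/D$.

**The instance.** Arm 1 has a parked state $e$, repair states $f_1,\dots,f_D$, and *running* states $(z,\sigma)$. Here $z$ is a state of the automaton and $\sigma\in\{\mathtt x,\mathtt y,\#\}$ is the next letter. Reading $\#$ returns the automaton to $z_0$. In the table, $z'$ is the random successor of $z$ on $\sigma$, and $\sigma'$ is a fresh uniform letter.

| State | Reward | Next state if pulled | Next state if idle |
|---|---|---|---|
| $(z,\sigma)$ | $\frac58,\frac78,\frac34$ for $\sigma=\mathtt x,\mathtt y,\#$ | $(z',\sigma')$ | $e$ if $z$ accepts, otherwise $f_D$ |
| $e$ | $\frac34$ | $(z_0,\sigma')$ | $e$ |
| $f_j$ | $0$ | $f_{j-1}$, or $(z_0,\sigma')$ if $j=1$ | $f_D$ |

Arm 2 has states $u$ and $v$, with rewards $0$ and $1/2$. A pull sends it to $v$. An idle step sends $v$ to $u$ with probability $1/D$, and otherwise changes nothing. The initial state is $(f_D,v)$. We take $\mathcal U=\mathcal Y=\{0,\frac12,\frac58,\frac34,\frac78,1\}$ and $S_2=2$.

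The gains are $3/4$ and $1/2$. The history reveals whether arm 1 is running. When it is, the next letter is uniform, and $z$ has the law produced by the letters read since the last restart.

So the conditional bias of arm 1 is $0$ when it is running or parked, and $-3j/4$ in state $f_j$. Also $b_2(u)<b_2(v)$. Hence the instance is self-degrading. Every reachable state leads back to $(f_D,v)$, so it is regular.

Let $F$ count the pulls of arm 1 in repair, $N$ the pulls of arm 2, and $U$ the pulls of arm 2 in state $u$. The expected loss is exactly
$$\mathbf EW=\tfrac34\mathbf EF+\tfrac14\mathbf EN+\tfrac12\mathbf EU.\tag{7}$$

**Case 1: some word $w$ is accepted with probability at least $1-1/D$.** Repeat the following $n$ times, and then stay on arm 1. Pull arm 1 for $3D$ steps, continue until its rewards spell $\#w$, and then pull arm 2 twice. By (7), each visit to arm 2 costs at most $7/4$ in expectation, including the repair it may cause.

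Given the past, the visit yields the rewards $(0,\frac12)$ with probability at least $1-e^{-3}>0.9$. Under any alternative, this probability is at most $1/2$. Indeed, one of its two states has mean above $3/4$, and so emits a reward in $\{0,\frac12\}$ with probability at most $1/2$. Two pulls from the other state give $(0,\frac12)$ with probability at most $1/4$.

By Pinsker's inequality, each visit adds at least $0.32$ to the relative entropy. Choose the horizon so large that at least $n-1$ visits are completed in expectation. Letting $n\to\infty$ gives $\mathcal C(M)\le6$.

With an arbitrary word, the same policy costs at most $1+3D/4$ per visit. So $\mathcal C(M)<\infty$ in both cases.

**Case 2: every word is accepted with probability at most $1/D$.** Take any policy and horizon. Let $G$ count the switches away from arm 1 while it is running. Each one leads to $f_D$ with conditional probability at least $1/2$. When it does, at least $D$ repair pulls precede the next such switch. Hence $\mathbf EG/2\le\mathbf EF/D+1$.

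A stretch on arm 1 either ends in a running state or consists only of repair pulls. Each stretch is followed by at most one pull of arm 2 in state $u$. During each repair pull, arm 2 moves to $u$ with probability at most $1/D$. Therefore
$$\mathbf EU\le\mathbf EG+\mathbf EF/D\le3\,\mathbf EF/D+2 .$$

Consider the following rested alternative for arm 2. Its initial state emits $0$ with probability $1/D$, and $1/2$ otherwise. Each pull leaves that state with probability $1/D$, for an absorbing state of reward $1$. Every word possible in $M$ has probability at least $D^{-U}(1-1/D)^{2N}$ under this arm. With (7), we get
$$\mathrm{KL}\ \le\ \mathbf EU\log D+\frac{4\,\mathbf EN}{D}\ \le\ \frac{4\log D+16}{D}\,\mathbf EW+2\log D .$$
Hence $\mathcal C(M)\ge D/(4\log D+16)$.

**Conclusion.** Choose $D$ with $D/(4\log D+16)>6\Lambda^2$. An approximation of $\mathcal C(M)$ within a factor $\Lambda$ would then decide which of the two cases holds, which is impossible. ∎
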